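# Sharp oscillation bounds for an extragradient method for minimum-norm solutions of quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the inertial self-adaptive extragradient method, anchored at the origin, can oscillate before it settles at the minimum-norm solution $x^*$. The operator $F$ is $L$-Lipschitz and quasimonotone on a real Hilbert space, and is bounded away from zero on bounded parts of the feasible set. The dual problem is solvable, the anchoring weights $\varepsilon_n$ decrease to zero with divergent sum, and the inertial displacements are summable. Cut the iteration into blocks of total weight at least one. We prove that the squared diameters of the blocks have a uniformly bounded sum if and only if the weight falls to its own square within a bounded number of blocks. The obstruction is that, on suitable finite windows, the method can follow any prescribed smooth differential equation, after rescaling.

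For $\varepsilon_n$ proportional to $(n+1)^{-p}$, $0<p<1$, we also consider runs from the origin with constant step and no inertia. If $\|Fx^*\|\ge16L\|x^*\|$, the number of jumps of size $\delta$ is polynomial in $1/\delta$. Without this inequality it can exceed any prescribed function of $\delta$, for a single smooth problem in $\mathbb R^3$.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem is to find $x\in C$ such that
$$\langle Fx,y-x\rangle\ge0\quad\forall y\in C.\tag{1}$$
Its dual problem is to find $x\in C$ such that
$$\langle Fy,y-x\rangle\ge0\quad\forall y\in C.\tag{2}$$
We write $S$ and $S_D$ for the two solution sets. The set $S_D$ is closed and convex, and it lies in $S$ when $F$ is continuous. If $F$ is also pseudomonotone, the sets coincide.

The standard projection methods for (1) are the extragradient method [14] and its variants [4, 19]. Projection methods for quasimonotone operators were analyzed by Ye and He [23] and Liu and Yang [15]; see also [20]. Our starting point is the paper [1], which combines an inertial extragradient step with a pull of weight $\varepsilon_n$ toward the origin. Its main theorem gives strong convergence to $x^*=P_{S_D}(0)$ when $F$ is Lipschitz, quasimonotone, sequentially weakly continuous and nowhere zero on $C$.

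No uniform rate can accompany that theorem. For $F(x,x')=(h(x-1),1)$ on the upper half-plane, the iterates need of order $1/h$ steps to travel from the origin to the solution $(1,0)$.

The same difficulty arises in the mean ergodic theorem. There it is resolved by the inequality of Jones, Ostrovskii and Rosenblatt [11]: the ergodic averages $A_nx$ of a linear contraction satisfy
$$\sum_j\|A_{n_{j+1}}x-A_{n_j}x\|^2\le625\|x\|^2$$
along every increasing sequence. Hence the number of jumps of a given size is bounded, although their times are not. Avigad and Rute [2] obtained versions in uniformly convex spaces.

For anchored iterations of nonexpansive maps, rates of metastability are given in [6, 8, 12]. These are weaker than bounds on the number of jumps [2, 13]. None of these results applies to the method of [1], since its extragradient step need not be nonexpansive.

**Question.** Which uniform quantitative statement lies behind the strong convergence of this method for quasimonotone operators?

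We answer this question under Conditions 3.1–3.4 below.

* Theorems 3.1 and 3.3 characterize the divisions of time, into blocks of weight at least one, that admit a uniform square-sum bound on the oscillations. For the weights $\varepsilon_n\asymp n^{-p}$ suggested in [1], blocks $[N,N^2]$ work and geometric blocks do not. The bound does not use weak continuity.
* Theorem 3.2 identifies the mechanism. Multiplying a monotone operator by a positive function does not change the solutions. Yet this factor, acting together with the anchor, can produce arbitrary smooth dynamics on long finite windows.
* Theorems 3.4 and 3.5 treat $0<p<1$ and runs from the origin with constant step and no inertia. They show that the size of $Fx^*$ matters. The hypothesis $F\ne0$ permits arbitrarily fast growth of the number of jumps, whereas $\|Fx^*\|\ge16L\|x^*\|$ forces polynomial growth.

We also find the exact worst-case order $N^{-p/2}$ of the best residual among the first $N$ steps, for $0<p\le1$. For monotone operators, by contrast, suitable anchored extragradient methods reach the order $1/N$ [5, 24].

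Section 2 collects the tools. Section 3 contains the algorithm, the results and their proofs. Section 4 states what remains open.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$. The metric projection $z=P_Cx$ is characterized by $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$. It is nonexpansive.

**Definition 2.1.** An operator $F$ is *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$. It is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies the same conclusion.

**Definition 2.2.** For a sequence $\{x_n\}$ and $\delta>0$, the *number of $\delta$-jumps* $J(\delta)$ is the supremum of all $l$ for which there are indices $n_1<n_1'\le n_2<\dots\le n_l<n_l'$ with $\|x_{n_i'}-x_{n_i}\|\ge\delta$ for every $i$.

**Lemma 2.1** ([21]). Let $a_n,e_n\ge0$ and $\varepsilon_n\in(0,1)$ satisfy $a_{n+1}\le(1-\varepsilon_n)a_n+\varepsilon_nb_n+e_n$. If $\sum\varepsilon_n=\infty$, $b_n\to0$ and $\sum e_n<\infty$, then $a_n\to0$.

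**Lemma 2.2** ([7, 22]). The variational inequality of a continuous pseudomonotone operator on a nonempty bounded closed convex subset of $H$ has a solution.

The next lemma makes quantitative the perturbation argument of [1, Lemma 3.2] and [15].

**Lemma 2.3.** Let $F$ be quasimonotone and $L$-Lipschitz on $H$, and let $Fx\ne0$. Then
$$\langle Fy,x-y\rangle\le\Big(1+\frac{2L\|x-y\|}{\|Fx\|}\Big)\langle Fx,x-y\rangle_+\quad\forall y\in H.$$

*Proof.* Put $u=Fx/\|Fx\|$, $t_0=\langle u,x-y\rangle_+$ and $y_t=y+tu$. For $t>t_0$ we have $\langle Fx,y_t-x\rangle>0$, so $\langle Fy_t,x-y_t\rangle\le0$. By continuity this also holds at $t=t_0$. Since $\|x-y_{t_0}\|\le\|x-y\|$,
$$\langle Fy,x-y\rangle\le\langle Fy-Fy_{t_0},x-y_{t_0}\rangle+t_0\|Fy\|\le t_0\big(\|Fx\|+2L\|x-y\|\big).\qquad\square$$

## 3. The Main Results

The following method is that of [1], without the stopping test. The numbers $\lambda,\mu\in(0,1)$ are fixed throughout.

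**Algorithm 3.1.** Choose $x_0,x_1\in H$, $\tau_1>0$, $\theta_n\in(0,1)$, and $\alpha_n,\gamma_n\ge0$ with $\sum\gamma_n<\infty$. For $n\ge1$ compute
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\tau_nFw_n),$$
$$z_n=P_C(w_n-\tau_nFy_n),\qquad x_{n+1}=(1-\lambda)\theta_nx_n+\lambda z_n,$$
$$\tau_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|},\ \tau_n+\gamma_n\Big\}.$$
The fraction is read as $+\infty$ if $Fw_n=Fy_n$.

We call $\varepsilon_n=(1-\lambda)(1-\theta_n)$ the *weight* of step $n$, and put $\iota_n=\|w_n-x_n\|$.

**Condition 3.1.** $S_D\neq\emptyset$. We write $x^*=P_{S_D}(0)$.

**Condition 3.2.** $F$ is quasimonotone and $L$-Lipschitz on $H$, with $L>0$.

**Condition 3.3.** $\|F\|$ is bounded away from zero on every bounded subset of $C$.

**Condition 3.4.** The sequence $\{\varepsilon_n\}$ is nonincreasing, $\varepsilon_n\to0$, $\sum\varepsilon_n=\infty$ and $\sum\iota_n<\infty$.

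**Remark 3.1.** The proof in [1] also uses quasimonotonicity on all of $H$. The hypotheses of [1] imply Condition 3.3: by weak continuity, a bounded sequence in $C$ along which $F\to0$ would have a zero of $F$ as a weak cluster point. Monotone weights and summable $\iota_n$ are not required in [1]. Both hold for the parameters of [1, Remark 3.2] when the tolerances there are summable.

A run of the algorithm has *size at most $B$* if
$$L,\quad\|x^*\|,\quad\|x_1\|,\quad\tau_1,\quad1/\tau_1,\quad\textstyle\sum\gamma_n,\quad\sum\iota_n$$
are all at most $B$. A run is *plain* if $\alpha_n=\gamma_n=0$ and $\tau_1L\le\mu$. In a plain run $\tau_n$ is constant.

The letter $M$ denotes constants that may change from line to line.

### 3.1. Strong convergence and the oscillation inequality

Put
$$r_n^2=\|w_n-y_n\|^2+\|z_n-y_n\|^2,\qquad\zeta_n=(\tau_n/\tau_{n+1}-1)_+,\qquad e_n=\iota_n+\zeta_n,$$
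and let $c_0=\lambda(1-\mu)/2$.

**Lemma 3.1.** Assume Conditions 3.1, 3.2 and 3.4, and consider a run of size at most $B$.

(i) We have $\mu/B\le\tau_n\le2B$ and $\sum e_n\le B+2B^2/\mu$. The norms of $x_n,w_n,y_n,z_n$ for $n\ge1$ are bounded by a number $R(B,\mu)>B$. For a plain run with $x_1=0$, we have $e_n=0$ and $\|x_n-x^*\|\le\|x^*\|$, and these norms are at most $3\|x^*\|$.

(ii) If $R$ bounds these norms, then for every $q\in C$ with $\|q\|\le R$,
$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&(1-\varepsilon_n)\|x_n-q\|^2+\varepsilon_n(\|q\|^2-\|y_n\|^2)\\&+2\lambda\tau_n\langle Fy_n,q-y_n\rangle-c_0r_n^2+M(\varepsilon_n^2+e_n),\end{aligned}\tag{3}$$
where $M$ depends only on $R,\lambda,\mu$.

*Proof.* (i) The step rule gives $\min\{\tau_1,\mu/L\}\le\tau_n\le2B$ and $\sum(\tau_n-\tau_{n+1})_+\le2B$. This proves the first two assertions.

For $q\in C$, the projection defining $z_n$ gives
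$$\|z_n-q\|^2\le\|w_n-q\|^2-r_n^2+2\tau_n\langle Fy_n,q-y_n\rangle+2\langle w_n-\tau_nFy_n-y_n,z_n-y_n\rangle.$$
By the projection defining $y_n$, the last term is at most
$$2\tau_n\langle Fw_n-Fy_n,z_n-y_n\rangle\le\mu(\tau_n/\tau_{n+1})r_n^2.$$
Thus
$$\|z_n-q\|^2\le\|w_n-q\|^2-(1-\mu-\zeta_n)r_n^2+2\tau_n\langle Fy_n,q-y_n\rangle.\tag{4}$$

Since $x^*=P_C(x^*-\tau_nFx^*)$, we have $\|y_n-x^*\|\le(1+\tau_nL)\|w_n-x^*\|$. In the same way, $\|z_n-x^*\|$ and $r_n$ are at most $M\|w_n-x^*\|$. So (4) with $q=x^*$ yields
$$\|z_n-x^*\|\le(1+M\zeta_n)\|w_n-x^*\|.$$
The point $x_{n+1}$ is the convex combination of $x_n,z_n,0$ with coefficients $1-\lambda-\varepsilon_n,\lambda,\varepsilon_n$. Hence $a_n=\max\{\|x_n-x^*\|,\|x^*\|\}$ satisfies $a_{n+1}\le(1+M\zeta_n)(a_n+\iota_n)$. The remaining assertions of (i) follow.

(ii) The identity for the squared norm of a convex combination gives
$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&(1-\lambda-\varepsilon_n)\|x_n-q\|^2+\lambda\|z_n-q\|^2+\varepsilon_n\|q\|^2\\&-\varepsilon_n\big[(1-\lambda-\varepsilon_n)\|x_n\|^2+\lambda\|z_n\|^2\big].\end{aligned}$$
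The bracket is at least $\|y_n\|^2-R^2\varepsilon_n-2R(r_n+\iota_n)$. Insert (4), and use
$$\|w_n-q\|^2\le\|x_n-q\|^2+4R\iota_n,\qquad r_n^2\le8R^2,\qquad2R\varepsilon_nr_n\le c_0r_n^2+R^2\varepsilon_n^2/c_0.$$
This gives (3). $\square$

For the rest of this subsection let $R=R(B,\mu)$ and $K=\{x\in C:\|x\|\le R\}$. We denote by $\mathcal R(B,m)$ the class of all runs of size at most $B$ that satisfy Conditions 3.1–3.4 and have $\|F\|\ge m>0$ on $K$. The space, the set and the operator vary within the class. Every run satisfying the four conditions belongs to some such class.

The operator $F+\eta I$ need not be quasimonotone. We therefore regularize the restricted dual gap function (compare [16]) instead:
$$g(x)=\sup_{y\in K}\langle Fy,x-y\rangle,\qquad\Psi(s)=\min_{x\in K}\{\|x\|^2+sg(x)\}\quad(s>0).$$
The function $g$ is convex, continuous and nonnegative on $K$, and $g(x^*)=0$. Let $u_s$ be the minimizer defining $\Psi(s)$. Put $u_\infty=x^*$ and $\Psi(\infty)=\|x^*\|^2$.

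**Lemma 3.2.** For a run in $\mathcal R(B,m)$, the function $\Psi$ is nondecreasing and $\Psi(s)\to\|x^*\|^2$ as $s\to\infty$. If $1\le\sigma<\infty$ and $4B/\varepsilon_n\le s\le\infty$, then
$$\|x_{n+1}-u_s\|^2\le(1-\varepsilon_n)\|x_n-u_s\|^2+\varepsilon_n\big(\Psi(s)-\Psi(\sigma)+M\sigma^2\varepsilon_n\big)+Me_n,\tag{5}$$
where $M$ depends only on $B,m,\lambda,\mu$.

*Proof.* Clearly $\Psi$ is nondecreasing and $\Psi\le\|x^*\|^2$, so $g(u_s)\to0$. By weak lower semicontinuity, a weak cluster point $u$ of $u_s$ as $s\to\infty$ satisfies
$$g(u)=0,\qquad\|u\|^2\le\lim_{s\to\infty}\Psi(s)<R^2.$$
For $y\in C$ and small $t>0$, the point $u+t(y-u)$ lies in $K$. Hence $\langle F(u+t(y-u)),y-u\rangle\ge0$, and letting $t\to0$ gives $u\in S$. As $Fu\ne0$, Lemma 2.3 gives $u\in S_D$. So $\|u\|\ge\|x^*\|$, which identifies the limit.

For $y\in K$, the projection defining $y_n$ gives $\langle Fy_n,y_n-y\rangle\le2R(L+1/\tau_n)r_n$. By Lemma 2.3 it follows that $g(y_n)\le Mr_n$. Therefore
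$$-\varepsilon_n\|y_n\|^2-c_0r_n^2\le-\varepsilon_n\Psi(\sigma)+M\varepsilon_n\sigma r_n-c_0r_n^2\le-\varepsilon_n\Psi(\sigma)+M\sigma^2\varepsilon_n^2.$$
The choice of $s$ gives
$$\varepsilon_n\|u_s\|^2+2\lambda\tau_n\langle Fy_n,u_s-y_n\rangle\le\varepsilon_n\|u_s\|^2+4Bg(u_s)\le\varepsilon_n\Psi(s).$$
Substituting both estimates into (3) proves (5). $\square$

A *block sequence* is a sequence of integers $1=N_0<N_1<\cdots$ with
$$\sum_{N_j\le n<N_{j+1}}\varepsilon_n\ge1\quad\text{for every }j.$$
We put
$$t_j=\varepsilon_{N_j},\qquad\omega_j=\operatorname{diam}\{x_n:N_j\le n\le N_{j+1}\}.$$

**Theorem 3.1.** Under Conditions 3.1–3.4, $x_n\to x^*$ strongly. Suppose that a block sequence satisfies, for some integer $k\ge1$,
$$t_{j+k}\le t_j^2\quad\forall j\ge0.\tag{6}$$
Then every run in $\mathcal R(B,m)$ with these weights satisfies
$$\sum_{j\ge0}\omega_j^2\le M,\tag{7}$$
where $M$ depends only on $B,m,\lambda,\mu,k$.

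*Proof.* **Claim 1.** $x_n\to x^*$.

Apply (5) with $s=\infty$ and $\sigma=\varepsilon_n^{-1/3}$, and use Lemma 2.1.

**Claim 2.** Put $\sigma_j=t_j^{-1/3}$. Then $\sum t_j^{1/3}\le M$, and there is an integer $k'=k'(B,\lambda,k)$ with $\sigma_{j+k'}\ge4B/t_{j+1}$ for all $j$.

We have $t_j\le1-\lambda$ and $t_{j+lk}\le t_j^{2^l}$, which gives the first assertion. For the second, take $k'=1+lk$, where $l\ge2$ satisfies $(1-\lambda)^{1-2^l/3}\ge4B$.

**Claim 3.** For $i\le j$ put
$$b_{ij}=\Psi(\sigma_{j+k'})-\Psi(\sigma_i)+Mt_i^{1/3}+M\sum_{N_i\le n<N_{i+1}}e_n.$$
Then
$$\omega_j^2\le16R^22^{-j}+8\sum_{i\le j}2^{i-j}b_{ij}.$$

Fix $j$, and let $s=\sigma_{j+k'}$ and $D_n=\|x_n-u_s\|^2$. By Claim 2, (5) is available for every $n<N_{j+1}$. On block $i$ we use it with $\sigma=\sigma_i$, so that $\sigma^2\varepsilon_n\le t_i^{1/3}$. Iterating gives
$$D_n\le D_{N_i}\prod_{N_i\le l<n}(1-\varepsilon_l)+b_{ij}\qquad(N_i\le n\le N_{i+1}).$$
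The product over a whole block is less than $1/2$. Hence on block $j$,
$$D_n\le4R^22^{-j}+2\sum_{i\le j}2^{i-j}b_{ij}.$$
The claim follows from the triangle inequality.

**Claim 4.** Inequality (7) holds.

For fixed $l=j-i$, telescoping gives
$$\sum_i\big(\Psi(\sigma_{i+l+k'})-\Psi(\sigma_i)\big)\le(l+k')\|x^*\|^2.$$
So $\sum_ib_{i,i+l}\le M(l+1)$. Sum Claim 3 over $j$ and use $\sum_l2^{-l}(l+1)<\infty$. $\square$

**Remark 3.2.** Merging blocks preserves (6) with the same $k$. So (7) also bounds $\sum_l\|x_{N_{j_{l+1}}}-x_{N_{j_l}}\|^2$ for every increasing sequence $\{j_l\}$.

### 3.2. Arbitrary dynamics and sharpness

All our examples have the following form.

**Lemma 3.3.** Let $A:\mathbb R^l\to\mathbb R^l$ be monotone, and let $\varphi$ be Lipschitz with $\inf\varphi>0$. Suppose that $G=\varphi A$ is $(\lambda\mu/2)$-Lipschitz. Choose $b>0$ such that $b\varphi$ is $(\mu/2)$-Lipschitz, and put
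$$C=\mathbb R^l\times[0,\infty),\qquad F(x,x')=\big(\lambda^{-1}Gx,\ b\varphi(x)\big).$$
Then $F$ is pseudomonotone and $\mu$-Lipschitz on $\mathbb R^{l+1}$. Moreover, $\|F\|\ge b\inf\varphi$ and $S=S_D=A^{-1}(0)\times\{0\}$. A plain run with $\tau_1=1$ that starts in $\mathbb R^l\times\{0\}$ stays there and obeys
$$y_n=x_n-\lambda^{-1}Gx_n,\qquad x_{n+1}=(1-\varepsilon_n)x_n-Gy_n.\tag{8}$$

*Proof.* The operator $F$ is the product of $\varphi>0$ and the monotone operator $(\lambda^{-1}A,b)$, so it is pseudomonotone. Its last component is positive, so both projections return the last coordinate to zero. The other assertions are immediate. $\square$

We identify $\mathbb R^l\times\{0\}$ with $\mathbb R^l$. All runs in Sections 3.2 and 3.3 are of the form (8), unless stated otherwise.

Let $V$ be a smooth vector field on $\mathbb R^d$ with $|V_j|\le1/(10d)$, and let
$$\Pi=\Big[\frac1{20d},\frac3{20d}\Big]^d.$$
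Up to an affine change of variables and a linear change of time, any smooth vector field on a compact set is the restriction of such a $V$ to a subset of the interior of $\Pi$.

On $\mathbb C^d=\mathbb R^{2d}$ we use the polar coordinates
$$\xi^{(j)}=x^{(j)}+1=\rho_je^{\mathrm i\vartheta_j},$$
and write $\rho(x)=(\rho_1,\dots,\rho_d)$. Define
$$(Ax)^{(j)}=-\mathrm i\,j\,\xi^{(j)},\qquad c_j=\rho_j+V_j(\rho),\qquad\psi=1+2\sum_{j=1}^dc_j\cos\vartheta_j.$$
The operator $A$ is monotone, and its only zero is $x^*=(-1,\dots,-1)$.

On the set where $1/(40d)<\rho_j<1/(5d)$ for all $j$, we have $2/5\le\psi\le8/5$. Take a smooth cutoff $0\le\chi_0\le1$ with compact support in this set and equal to $1$ near $\rho^{-1}(\Pi)$. For $0<\varphi_0\le1/2$ put
$$\varphi=\chi_0/\psi+(1-\chi_0)\varphi_0,\qquad G_h=h\varphi A.$$
Then $\varphi\ge\varphi_0$, and the Lipschitz constants of $\varphi$ and $\varphi A$ are bounded independently of $\varphi_0$.

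For small $h>0$, Lemma 3.3 yields smooth pseudomonotone operators $F_h$ on $\mathbb R^{2d+1}$. They share the Lipschitz constant $\mu$, a positive lower bound for $\|F_h\|$, and the unique solution $x^*$.

The next proof uses the classical corrector of averaging theory [17].

**Lemma 3.4.** There are $h_0,M_0>0$, independent of $\varphi_0$ and of the nonincreasing weights, with the following property. Let $h\le h_0$ and $0<\kappa\le1$. Suppose that $\rho(x_n)\in\Pi$ and $h^2/\kappa\le\varepsilon_n\le\kappa h$ for $a\le n<b$. Then
$$\Big\|\rho(x_b)-\rho(x_a)-\sum_{n=a}^{b-1}\varepsilon_nV(\rho(x_n))\Big\|\le M_0\kappa\Big(1+\sum_{n=a}^{b-1}\varepsilon_n\Big).\tag{9}$$

*Proof.* Differentiation along $-A$ is the operator $\mathcal D=\sum_jj\,\partial/\partial\vartheta_j$. The function $\psi\cdot(c_j-\cos\vartheta_j)$ is a trigonometric polynomial in $\vartheta$ with mean zero. Its modes are $\cos\vartheta_l$, $\cos(\vartheta_l+\vartheta_j)$, and $\cos(\vartheta_l-\vartheta_j)$ with $l\ne j$. None of them is annihilated by $\mathcal D$. So there are functions $\chi_j$, smooth near $\rho^{-1}(\Pi)$, with
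$$\varphi\,\mathcal D\chi_j=c_j-\cos\vartheta_j.$$

By (8),
$$x_{n+1}-x_n=-h\varphi(x_n)Ax_n-\varepsilon_nx_n+O(h^2).\tag{10}$$
The derivative of $\rho_j$ along $A$ is zero, and its derivative along $-x$ is $\cos\vartheta_j-\rho_j$. Taylor's formula at $x_n$ therefore gives
$$\rho_j(x_{n+1})-\rho_j(x_n)=\varepsilon_n(\cos\vartheta_j-\rho_j)+O(h^2),$$
$$\chi_j(x_{n+1})-\chi_j(x_n)=h(c_j-\cos\vartheta_j)+O(\varepsilon_n+h^2).$$
Put $\tilde\rho_n=\rho(x_n)+(\varepsilon_n/h)\,(\chi_1,\dots,\chi_d)(x_n)$. The cosines cancel, and we obtain
$$\tilde\rho_{n+1}-\tilde\rho_n=\varepsilon_nV(\rho(x_n))+O\Big(h^2+\frac{\varepsilon_n^2}h+\frac{\varepsilon_n-\varepsilon_{n+1}}h\Big).$$
The first two error terms are each at most $\kappa\varepsilon_n$, and the third has sum at most $\kappa$. Since $\tilde\rho_n-\rho(x_n)=O(\kappa)$ for $a\le n\le b$, summation gives (9). $\square$

The following result is in the spirit of Smale's universality theorem for competing species [18].

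**Theorem 3.2.** Let $v:[0,T]\to\operatorname{int}\Pi$ solve $v'=V(v)$, and let $\delta>0$. There is $\kappa>0$ such that every run (8) for $F_h$, with $h\le h_0$ and nonincreasing weights, has the following property. If
$$\|\rho(x_a)-v(0)\|\le\kappa,\qquad h^2/\kappa\le\varepsilon_n\le\kappa h\quad(a\le n<b),\qquad s_b:=\sum_{n=a}^{b-1}\varepsilon_n\le T,$$
then $\|\rho(x_b)-v(s_b)\|\le\delta$.

*Proof.* We may assume that $h_0\le1$ and that $\delta$ is less than the distance from $v([0,T])$ to $\partial\Pi$. Put $d_n=\|\rho(x_n)-v(s_n)\|$. Since $\varepsilon_n\le\kappa$,
$$v(s_b)-v(0)=\sum_{n=a}^{b-1}\varepsilon_nV(v(s_n))+O(\kappa T).$$
As long as the earlier $d_n$ are at most $\delta$, (9) gives
$$d_b\le M\kappa(1+T)+M\sum_{n=a}^{b-1}\varepsilon_nd_n.$$
By the discrete Gronwall inequality, $d_b\le M\kappa(1+T)\exp(MT)$. For small $\kappa$ this is less than $\delta$, and induction on $b$ completes the proof. $\square$

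For example, let $1-\theta_n=(n+N)^{-p}$ with $0<p\le1$, let $h=N^{-3p/4}$, and let $\rho(x_1)=v(0)$. For large $N$ the theorem applies with $a=1$ and covers the whole orbit.

We now use the simplest field $V$ to keep a run from the origin away from the solution.

**Lemma 3.5.** Let $d=1$ and $V\equiv1/10$. There are $\kappa,\varphi_0,h_1>0$, depending only on $\lambda,\mu$, with the following property. For $h\le h_1$ and any nonincreasing weights, the run (8) for $F_h$ with $x_1=0$ satisfies:

(i) $\|x_n-x^*\|\ge1/10$ whenever $\varepsilon_n\ge h^2/\kappa$.

(ii) If $h^{8/5}\le\varepsilon_n\le h^{6/5}$ for $a\le n\le b$, and $b-a\ge20/(\varphi_0h)$, then $\|x_n-x_a\|\ge1/20$ for some $n\in[a,b]$.

*Proof.* Fix $\kappa\le1$ with $M_0\kappa\le1/100$, and put $\varphi_0=\kappa/4$. Here $\rho(x_n)=\|x_n-x^*\|\le1$ by Lemma 3.1. Let $h$ be small.

(i) Suppose that $\varepsilon_n>\kappa h$ and $\|x_n\|\le1/2$. Then $1/4\le\rho(y_n)\le2$, so $\varphi(y_n)=\varphi_0$ and
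$$\|x_{n+1}\|\le(1-\varepsilon_n)/2+2h\varphi_0\le1/2.$$
Thus $\rho(x_n)\ge1/2$ up to and including the first index with $\varepsilon_n\le\kappa h$. From that index on, the steps have length $O(h)$, which is at most $1/100$.

Suppose that $b$ is the first index with $\rho(x_b)<1/10$, and that $\varepsilon_b\ge h^2/\kappa$. Let $a-1$ be the last earlier index with $\rho(x_{a-1})>3/20$. Then $\rho(x_a)\ge0.14$, and Lemma 3.4 applies between $a$ and $b$. With $s=\sum_{n=a}^{b-1}\varepsilon_n$ it gives
$$\rho(x_b)\ge0.14+s/10-(1+s)/100\ge0.13,$$
a contradiction.

(ii) Put $\xi_n=x_n+1$. By (i), $|\xi_a|\ge1/10$. By (10),
$$\xi_{n+1}-\xi_n=\mathrm ih\varphi(x_n)\xi_n+O(h^{6/5}).$$
If $|\xi_n-\xi_a|<1/20$ throughout $[a,b]$, then
$$\langle\xi_{n+1}-\xi_n,\mathrm i\xi_a\rangle\ge h\varphi_0|\xi_a|^2/2-O(h^{6/5})\ge h\varphi_0/400.$$
Summing, and using $|\xi_a|\le1$, gives $|\xi_b-\xi_a|\ge1/20$. This is a contradiction. $\square$

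**Theorem 3.3.** There is $m_0=m_0(\lambda,\mu)>0$ with the following property. Fix any weights as in Condition 3.4. Consider the plain runs in $\mathcal R(1,m_0)$ with these weights, with $x_1=0$, and with $F$ smooth and pseudomonotone on $\mathbb R^3$.

(i) If a block sequence satisfies (6) for no $k$, then the number of $j$ with $\omega_j\ge1/20$ is unbounded over these runs.

(ii) $J(1/20)$ is unbounded over these runs.

*Proof.* The runs of Lemma 3.5 belong to a common class $\mathcal R(1,m_0)$.

(i) For every $k$ there is $j$ with $t_{j+k}>t_j^{4/3}$. Otherwise (6) would hold with $3k$, because $(4/3)^3>2$. Since $t_j^{4/3}<t_k$, this $t_j$ tends to zero as $k\to\infty$.

Take $h=t_j^{5/6}$. Then $h^{8/5}\le\varepsilon_n\le h^{6/5}$ on the blocks $j,\dots,j+k-1$. Each of these blocks has weight at least one, so it has at least $h^{-6/5}$ steps. For large $k$, Lemma 3.5(ii) shows that all $k$ blocks have diameter at least $1/20$.

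(ii) There are arbitrarily small $t$ for which at least $t^{-11/12}$ indices satisfy $t^{4/3}<\varepsilon_n\le t$. Otherwise, summing over $t=2^{-(4/3)^i}$ would give $\sum\varepsilon_n<\infty$.

For $h=t^{5/6}$ these indices form an interval with at least $h^{-11/10}$ elements. By Lemma 3.5(ii), it contains at least a constant times $h^{-1/10}$ jumps of size $1/20$. $\square$

**Corollary 3.1.** Fix weights as in Condition 3.4 and a block sequence. Then $\sum\omega_j^2$ is bounded on every class $\mathcal R(B,m)$ if and only if (6) holds for some $k$.

Now let $1-\theta_n=(n+1)^{-p}$ with $0<p\le1$.

(i) The bound holds for block sequences with $N_{j+1}=N_j^2$ for $j\ge1$. It fails whenever $\log N_{j+1}/\log N_j\to1$.

(ii) For $B\ge1$ and $m\le m_0$, the supremum of $\min_{n\le N}\|w_n-y_n\|$ over $\mathcal R(B,m)$ has exact order $N^{-p/2}$.

*Proof.* The equivalence and (i) follow from Theorems 3.1 and 3.3.

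For the upper bound in (ii), sum (3) with $q=x^*$ over $N/2\le n\le N$. This gives $\sum r_n^2\le MN^{1-p}$ on that range. For the lower bound, take $h=\sqrt{\kappa\varepsilon_N}$ in Lemma 3.5(i). Then
$$\|x_n-y_n\|=\|G_hx_n\|/\lambda\ge h\varphi_0/(10\lambda)\quad\text{for all }n\le N.\qquad\square$$

### 3.3. One problem with arbitrarily many jumps

In Theorem 3.3 the operator varies. The next result concerns a single operator.

**Theorem 3.4.** Let $1-\theta_n=(n+1)^{-p}$ with $0<p<1$, and let $\Gamma:(0,1]\to(0,\infty)$ be nonincreasing. There is a $C^\infty$ Lipschitz pseudomonotone operator $F$ on $\mathbb R^3$, with $\inf\|F\|>0$ and with $S_D\ne\emptyset$ for a half-space $C$, whose plain run with $\tau_1=1$ and $x_1=0$ satisfies
$$J(\delta)\ge\Gamma(\delta)\quad\text{for all sufficiently small }\delta.$$

The choice $\Gamma(\delta)=\exp(1/\delta)$ gives a convergent run of infinite $q$-variation for every $q<\infty$. The proof places ever smaller oscillators, modelled on FitzHugh's [9], along the way to the solution.

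*Proof.* Write points of the plane as $x=(X,Y)$. Choose smooth functions $\varphi,W,Z$ as follows.

* $\varphi=\varphi(X)$ takes values in $[0.9,1.1]$, is constant outside a bounded interval, and equals $X^{21}$ near $X=1$.
* $W$ is odd, $W=0$ on $[0,1]$, $W'>0$ on $(1,1.1)$, and $W=1$ on $[1.1,\infty)$.
* $|Z|\le1.1$, $Z(s)=s$ for $|s|\le1.03$, and $Z(s)=0$ for $|s|\ge1.06$.

Let $E_0$ be a sufficiently small constant, and put $E_k=E_{k-1}^3$. At stage $k\ge1$ we abbreviate
$$E=E_k,\qquad c=1-2E,\qquad s=(X-c)/E,\qquad t=Y/E,$$
and define
$$A_kx=\frac1{\varphi(c)}\Big(c(W(s)-1)-21EZ'(s)Z(t),\ \ W(t)+21EZ(s)Z'(t)\Big).$$

The off-diagonal entries of the Jacobian of $A_k$ are opposite. Its diagonal entries are nonnegative, because $W'$ has a positive minimum on the support of $Z''$ and $E$ is small. So $A_k$ is monotone.

The operators $A_k$ are uniformly bounded. The first component of $A_k$ vanishes for $X\ge1-0.9E_k$. The whole operator vanishes on the disc of radius $E_k/2$ about $x^*=(1,0)$.

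We apply Lemma 3.3 to $G=\varphi\sum_k\eta_kA_k$, where
$$0<\eta_{k+1}\le\eta_k^2\le1/4,\qquad\eta_k\|\varphi A_k\|_{C^k}\le2^{-k-1}\lambda\mu.\tag{11}$$
Here the $C^k$ norm is taken to dominate the Lipschitz constant. Then $G$ is smooth and $(\lambda\mu/2)$-Lipschitz.

Monotonicity, together with the explicit form of $A_k$ for $s\le-2$, gives
$$\varphi(X)\langle A_kx,x-x^*\rangle\ge\tfrac32(1-X-4E_k)_+.\tag{12}$$
So every zero of $G$ has $X\ge1$, and $x^*$ is the minimum-norm solution.

Fix $k$, and put
$$\nu_n=\eta_k/\varepsilon_n,\qquad U_\nu(x)=-\nu\varphi(X)A_kx-x,\qquad Q=s^2+st+t^2.$$
Below, every smallness requirement on $\eta_k$ is uniform in the other coefficients, subject to (11). Since $p<1$, for fixed $0<\nu'<\nu''$ we have
$$\sum_{\nu'\le\nu_n\le\nu''}\varepsilon_n\asymp\eta_k^{1-1/p}\to\infty\quad\text{as }\eta_k\to0.\tag{13}$$

**Claim 1.** The field $U_1$ has no zero with $Q\ge1/4$. For $|\nu-1|\le4E$, the derivative of $Q$ along $U_\nu$ is at least $1/2$ on the ring $1/4\le Q\le1/2$.

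Let $\nu=1+E\beta$ with $|\beta|\le4$, and let $|s|,|t|\le1.1$. Then
$$\Lambda:=\nu\varphi(X)/\varphi(c)=1+E(\beta+21s)+O(E^2),$$
and hence
$$\frac{U_\nu}E=\big(\beta+20s+21Z'(s)Z(t),\ -21Z(s)Z'(t)-t\big)-\frac\Lambda E\big(cW(s),W(t)\big)+O(E).\tag{14}$$
On the ring we have $|s|,|t|<1$ and $|2s+t|\le2\sqrt Q$. So the derivative of $Q$ there equals
$$19Q+\beta(2s+t)+O(E)\ge\sqrt Q\,(19\sqrt Q-8)-O(E)\ge1/2.$$

Now let $U_1(x)=0$. The first component of $U_1$ is nonzero for $|s|\ge1.1$, and the second is nonzero for $|t|\ge1.1$. So (14) applies and gives $W(s),W(t)=O(E)$. Consequently $|s|,|t|\le1.01$, and
$$20s+21t=\frac{\Lambda c}EW(s)+O(E),\qquad-21s-t=\frac\Lambda EW(t)+O(E).$$
If $t\ge1$, the first equation forces $s>1$, which contradicts the second. The case $t\le-1$ is symmetric. Thus $|t|<1$, and the second equation gives $|s|<1$. Both $W$ terms vanish, so $(s,t)=O(E)$. This proves the claim.

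**Claim 2.** For small $\eta_k$, we have $\|x_n-x^*\|\le E_{k-1}/4$ whenever $\nu_n>3/4$. Moreover, uniformly for $3/4<\nu_n\le2$,
$$x_{n+1}=x_n+\varepsilon_n\big(U_{\nu_n}(x_n)+o(1)\big)\quad\text{as }\eta_k\to0.\tag{15}$$

For $\nu_n\ge2/3$, combine (3) at $q=x^*$ with (12) and the inequality $1-\|x\|^2\le2(1-X)$. This gives
$$\|x_{n+1}-x^*\|^2\le(1-\varepsilon_n)\|x_n-x^*\|^2+8E\varepsilon_n+M\varepsilon_n^2.$$
By (13), we get $\|x_n-x^*\|^2\le9E\le(E_{k-1}/4)^2$ once $\nu_n>3/4$.

On the disc of radius $E_{k-1}/2$ about $x^*$, the earlier $A_j$ vanish, so $G=\eta_k\varphi A_k+O(\eta_k^2)$ there. Since $y_n-x_n=O(\eta_k)$, (8) gives (15).

**Claim 3.** For small $\eta_k$, we have $s(x_n)\le-0.99$ up to and including the first index with $\nu_n>1-4E$.

Let $X_n$ and $G^1$ denote first components. For $X\ge c-E$ the earlier stages do not contribute to $G^1$. By the Lipschitz bound on $G$,
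$$|G^1x|\le M\eta_k+\tfrac\lambda2(c-E-X)_+.$$
Using this at $x_n$ and then at $y_n$ gives $|G^1y_n|\le M\eta_k+\lambda(c-E-X_n)_+$. As $1-\varepsilon_n\ge\lambda$, it follows that
$$X_{n+1}\le\max\{X_n,c-E\}+M\eta_k.$$

Suppose that $s(x_n)\le-0.99<s(x_{n+1})$ and $\nu_n\le1-4E$. For small $\eta_k$, the last estimates give $s(x_n)\ge-0.995$ and $s(y_n)\in[-1,-0.98]$. Therefore
$$-G^1y_n\le\eta_k(1-0.98E/c)^{21}(c+23.1E)+M\eta_k^2\le\eta_k(c+2.6E),$$
whereas
$$\varepsilon_nX_n\ge\eta_k\,\frac{c-E}{1-4E}\ge\eta_k(c+2.9E).$$
Hence $X_{n+1}<X_n$, a contradiction. Since $x_1=0$, the claim follows.

**Claim 4.** There is $\delta_k\in(0,E_k]$, independent of all the $\eta_j$, such that $J(\delta_k)\to\infty$ as $\eta_k\to0$.

At the first index with $\nu_n>1-4E$, Claim 3 gives $Q\ge\frac34s^2>1/2$. From then on, while $\nu_n\le1+E$, the steps tend to zero with $\eta_k$ by (15). By Claim 1, every step that starts in the ring increases $Q$. So these iterates remain in the compact set
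$$P=\{x:\|x-x^*\|\le E_{k-1}/4,\ Q\ge1/4\}.$$

By Claim 1, $\|U_1\|\ge u>0$ on $P$. Choose $\delta_k\le E_k$ such that $\|U_\nu(x')-U_1(x)\|\le u/4$ whenever $x\in P$, $\|x'-x\|\le\delta_k$ and $1\le\nu\le1+\delta_k$.

Consider the indices with $1\le\nu_n\le1+\delta_k$. If $x_a,\dots,x_b$ are among these iterates and all lie within $\delta_k$ of $x_a$, then (15) gives
$$\delta_k\ge\|x_b-x_a\|\ge\frac u2\sum_{n=a}^{b-1}\varepsilon_n.$$
So every stretch of these indices with weight greater than $2\delta_k/u$ contains a $\delta_k$-jump. Now (13) proves the claim.

Finally, take the $\delta_k$ decreasing. Choose the $\eta_k$ successively, subject to (11), so small that $J(\delta_k)\ge\Gamma(\delta_{k+1})$. For $\delta_{k+1}\le\delta\le\delta_k$ we then have $J(\delta)\ge J(\delta_k)\ge\Gamma(\delta)$. $\square$

**Remark 3.3.** In the setting of Lemma 3.3, replace $z_n$ by the subgradient extragradient step [4] or by Tseng's step [19]. The first $l$ coordinates still obey (8). The lower bounds on oscillations and jumps therefore hold for these variants too.

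### 3.4. Operators that are large at the solution

**Theorem 3.5.** Assume Conditions 3.1 and 3.2, and suppose that
$$\|Fx^*\|\ge16L\|x^*\|>0.$$
Let $1-\theta_n=(n+1)^{-p}$ with $0<p<1$, and put $\beta=\min\{p/2,1-p\}$. Every plain run with $x_1=0$ satisfies
$$J(\delta)\le M\big(\|x^*\|/\delta\big)^{1/\beta},\qquad\min_{n\le N}\|x_n-y_n\|\le M\|x^*\|\,N^{-\min\{p,\,1-p/2\}},$$
where $M$ depends only on $\lambda,\mu,p$.

*Proof.* By scaling, assume that $\|x^*\|=1$. By Lemma 3.1 we may take $R=3$ and $K=\{x\in C:\|x\|\le3\}$. On $K$ we have $\|F\|\ge12L$.

**Claim 1.** For $\eta>0$ and $x,y\in K$,
$$\langle Fx+\eta x,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy+\eta y,y-x\rangle\ge\tfrac\eta2\|y-x\|^2.\tag{16}$$

Put $a=\langle Fx,y-x\rangle$, $b=\langle Fy,y-x\rangle$ and $\ell=\|y-x\|/6\le1$. Lemma 2.3, used in both directions, gives
$$-b\le(1+\ell)(-a)_+,\qquad a\le(1+\ell)b_+.$$
Hence $b\ge a-\ell|a|$. The right side is nondecreasing in $a$. So $a\ge-\eta\langle x,y-x\rangle$ implies
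$$b\ge-\eta\langle x,y-x\rangle-3\eta\ell\|y-x\|,$$
which is (16).

From here on the proof follows the classical tracking argument for monotone operators [3, 10]. By (16) and Lemma 2.2, the variational inequality for $F+\eta I$ on $K$ has a solution. Let $q_n$ be a solution for $\eta=\eta_n:=\varepsilon_n/(\lambda\tau_1)$.

**Claim 2.** We have $\|q_{n+1}-q_n\|\le M/n$, and $\|q_l-q_n\|^2\le\|q_l\|^2-\|q_n\|^2$ for $l>n$.

By (16) and the inequality defining $q_n$, for all $l,n$ we have
$$\tfrac12\eta_l\|q_n-q_l\|^2\le\langle Fq_n+\eta_lq_n,q_n-q_l\rangle\le(\eta_l-\eta_n)\langle q_n,q_n-q_l\rangle.$$
Taking $l=n+1$ gives the first assertion. For $l>n$ we get $\langle q_n,q_l-q_n\rangle\ge0$, which gives the second.

**Claim 3.** The distances $d_n=\|x_n-q_n\|$ satisfy $d_n\le Mn^{-\beta}$.

By (16),
$$2\lambda\tau_1\langle Fy_n,q_n-y_n\rangle\le\varepsilon_n\big(\|y_n\|^2-\|q_n\|^2\big).$$
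So (3) gives
$$\|x_{n+1}-q_n\|^2\le(1-\varepsilon_n)d_n^2-c_0r_n^2+M\varepsilon_n^2.$$
Young's inequality and Claim 2 then yield
$$d_{n+1}^2\le(1-\varepsilon_n/2)d_n^2-c_0r_n^2+M\varepsilon_nn^{-2\beta}.\tag{17}$$
Since $p<1$, we have $(1-\varepsilon_n/4)n^{-2\beta}\le(n+1)^{-2\beta}$ for all large $n$. The claim follows by induction.

There are no $\delta$-jumps for $\delta>2$, so let $\delta\le2$. After the index $M\delta^{-1/\beta}$ we have $d_n\le\delta/4$. Every later $\delta$-jump of $\{x_n\}$ is then a $\delta/2$-jump of $\{q_n\}$. By Claim 2 there are at most $36/\delta^2$ of these. Since $1/\beta\ge2$, this proves the bound on $J$.

Summing (17) over $N/2\le n\le N$ gives $\sum r_n^2\le MN^{1-p-2\beta}$ on that range. As $p/2+\beta=\min\{p,1-p/2\}$, the residual bound follows. $\square$

**Remark 3.4.** For monotone $F$, implication (16) holds with no assumption on $Fx^*$, so the same proof applies. Thus neither the behavior in Theorem 3.4 nor, for $p<1$, the worst-case order in Corollary 3.1(ii) occurs in plain runs from the origin with monotone operators.

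## 4. Conclusions

Under Conditions 3.1–3.4, the strong convergence of Algorithm 3.1 has a uniform quantitative form, the oscillation inequality (7). Among block sequences, condition (6) describes exactly when it holds. On shorter time scales the method can follow arbitrary smooth dynamics, and no admissible sequence of weights gives a uniform bound on the number of jumps.

The negative results concern anchoring with prescribed weights. They do not apply to methods that project the origin onto a decreasing sequence of closed convex sets containing $x^*$, whose quadratic variation is bounded by the projection inequality.

Two questions remain open. The constant $16$ in Theorem 3.5 is not optimized, and we have not determined the critical value of $\|Fx^*\|/(L\|x^*\|)$. We also have not decided whether Theorem 3.4 holds for $p=1$.
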